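# How Many Cones Does a Conformal Flattening Need? Sharp Worst-Case Bounds for Closed Surfaces

Claude

*Autonomous unpublished manuscript*

Cone singularities can make the area distortion of a conformal flattening arbitrarily small, but the known guarantees depend on the surface in an unspecified way. We determine the worst-case number of cones, up to absolute constants, for smooth closed oriented surfaces immersed in $\mathbb R^3$ and unquantized cone angles. Suppose the surface has unit area, total negative curvature $Q$ and bending energy $B$. For $1\le p<\infty$ and $0<\varepsilon\le1$, it has a flattening with
$$O\Big(\frac{p(1+Q)}{\varepsilon}+\sqrt{\frac{QB}{\varepsilon}}\Big)$$
cones whose log conformal factor has $L^p$ norm at most $\varepsilon$. For $\varepsilon$ below an absolute constant, embedded spheres of revolution show that this is optimal in all four parameters at once. In particular, $O(p/\varepsilon)$ cones suffice for every smooth convex surface, while no number of cones suffices uniformly once any negative curvature is allowed and $B$ is unbounded. The upper bound comes from a theorem that rounds any curvature measure to cones without changing its total angle.

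Additional Key Words and Phrases: conformal flattening, cone singularities, lower bounds, Willmore energy

## 1 INTRODUCTION

A cone flattening maps a curved surface conformally to a surface that is flat except at finitely many points [Kharevych et al. 2006]. Each cone must be reached by a cut, so one wants low area distortion with few cones. Soliman, Slepčev, and Crane [2018] make this task convex by replacing the *number* of cones with their *total angle* and optimizing over all curvature measures. Two results connect their relaxation to actual cones. Moving curvature a short distance changes the distortion only a little (their Theorem C.5), and finitely many cones can reach any positive distortion (their Corollary C.8). Neither result gives a count that is uniform over surfaces.

We ask how far these guarantees can be strengthened for smooth closed surfaces in $\mathbb R^3$. The answer involves two scale-invariant quantities, the *total negative curvature* and the *bending energy*:
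$$Q:=\int_M\max(-K,0)\,dA,\qquad B:=\int_M(\kappa_1^2+\kappa_2^2)\,dA .$$
Here $\kappa_1,\kappa_2$ are the principal curvatures and $K=\kappa_1\kappa_2$. Measuring distortion in $L^p$ on a surface of unit area, we show that:

- distortion $\varepsilon\le1$ can always be reached with $O\big(p(1+Q)/\varepsilon+\sqrt{QB/\varepsilon}\big)$ cones,
- for small $\varepsilon$, some embedded spheres need this many,
- any curvature measure of total angle $\Phi$ can be rounded to $O\big(1+Q+p\Phi/\varepsilon+\sqrt{\Phi B/\varepsilon}\big)$ cones with the same total angle and at most $\varepsilon$ more distortion, and
- total angle alone does not control the number of cones, even when it is arbitrarily close to the Gauss–Bonnet minimum $4\pi$ for a sphere.

All constants are absolute. They do not depend on genus, conformal type, feature size or pointwise curvature. The term $\sqrt{QB/\varepsilon}$ is caused by long, gently rippled tubes, which use almost no total angle but need a cone on a fixed fraction of their ripples. The factor $p$ is the price of the large exponents that Soliman et al. [2018, Sec. 4.1.2] suggest as a substitute for worst-case distortion.

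We state the results in Sec. 4, construct the examples in Sec. 5, and derive the upper bounds in Sec. 6. The main estimate behind Sec. 6 is proved in the appendices.

## 2 RELATED WORK

*Cone Placement.* Myles and Zorin [2013] prove that even seamless parameterizations can have arbitrarily small distortion. Fang et al. [2021] and Li et al. [2022] give practical methods that seek few cones subject to a distortion bound. We know of no earlier bound on the number of cones that is uniform over surfaces, even over convex ones. Our convex case is a conformal counterpart of the theorem of Dudley [1974] that $O(1/\varepsilon)$ faces approximate a convex body of unit diameter in $\mathbb R^3$ within Hausdorff distance $\varepsilon$.

*Approximation of Potentials.* Replacing a measure by point masses with the same local moments is classical in the approximation of subharmonic functions [Yulmukhametov 1985; Lyubarskii and Malinnikova 2001]. On a *fixed* surface, this idea and the adaptive partitions of Birman and Solomyak [1967] give $O(1/\varepsilon)$ cones for $p=2$, with a constant that depends on the surface. We also match finitely many integrals, but we choose them so that local moments of the *error potential* vanish. This keeps errors from accumulating across scales and around handles. The square-root count in Sec. 6.3 is the usual one for piecewise linear approximation [Rote 1992].

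*Surfaces of Bounded Bending Energy.* Control of conformal factors by bending energy goes back to Müller and Šverák [1995]. Kuwert and Schätzle [2012] obtain global bounds below an energy threshold, after a Möbius transformation. At higher energy a surface can degenerate into pieces joined by long necks [Laurain and Rivière 2018]. We need such a decomposition with a linear number of pieces, and we obtain it from hyperbolic geometry. Bishop [2010] uses a thick–thin decomposition for a similar purpose in numerical conformal mapping. Our local area estimate uses the Jensen argument of Brezis and Merle [1991].

## 3 BACKGROUND

Throughout, $M$ is a smooth, closed, connected, oriented surface of genus $\gamma$ immersed in $\mathbb R^3$, with induced metric $g$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. We write $\mathbb D_r=\{|z|<r\}$ and $\mathbb D=\mathbb D_1$. By Gauss–Bonnet,
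$$\gamma\le 1+Q,\qquad \int_M|K|\,dA\le 4\pi+2Q. \tag{1}$$
Every direction is normal to a supporting plane of $M$, so $\int K^+dA\ge4\pi$. Since $2|K|\le\kappa_1^2+\kappa_2^2$, we always have $B\ge8\pi$ and $Q\le B$.

### 3.1 Conformal Flattening

We take $\Delta=\operatorname{div}\operatorname{grad}$ and regard $\Delta u$ as a measure, which makes it conformally invariant. A *curvature measure* is a finite signed measure $\mu$ with $\mu(M)=2\pi\chi(M)$. Its *total angle* is $\|\mu\|=|\mu|(M)$. The equation
$$\Delta u_\mu=K\,dA-\mu \tag{2}$$
determines the log conformal factor $u_\mu$ up to a constant. A *configuration of $n$ cones* is a curvature measure $\nu=\sum_{i=1}^n\phi_i\delta_{x_i}$. The metric $e^{2u_\nu}g$ is then flat away from the points $x_i$.

### 3.2 Cylinders

A *cylinder* in $M$ is a region with conformal coordinates $(t,\theta)\in[a,b]\times\mathbb R/2\pi\mathbb Z$. Its *length* is $b-a$, and its *circles* are the curves $t=\text{const}$. A bar denotes the mean over a circle. If $\Delta v=\sigma$, then $2\pi\bar v''$ is the projection of $\sigma$ to the $t$ axis.

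If $g=e^{2w}(dt^2+d\theta^2)$, the geodesic curvature of a circle satisfies $k_g\,ds=w_t\,d\theta$. We call the cylinder a *tube* if each of its circles satisfies
$$\int|k_g|\,ds\le1 .$$

### 3.3 Classical Tools

We use four published results.

**(R)** Given a finite positive measure and $n$ integrable functions, there is a positive measure with at most $n$ atoms that gives each function the same integral. The atoms can be taken in any prescribed set of full measure [Richter 1957; Bayer and Teichmann 2006].

**(F)** A closed regular curve in $\mathbb R^3$ has total curvature at least $2\pi$ [Fenchel 1929].

**(H)** A smooth Riemannian disk of area $A$ and boundary length $\ell$ satisfies $\ell^2\ge2\big(2\pi-\int K^+dA\big)A$ [Huber 1954].

**(C)** Let $g_X$ be a complete hyperbolic metric of finite area on a surface of genus $\gamma$ with $k$ punctures. Let $\iota$ be the minimum of $1$ and the injectivity radius. There are at most $C(\gamma+k)$ disjoint cylinders, including a half-infinite one around each puncture, such that $g_X\asymp\iota^2(dt^2+d\theta^2)$ on each cylinder and $\iota\ge c$ outside them. This is the collar theorem [Buser 1992, Ch. 4; Hummel 1997, Ch. IV].

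## 4 FORMULATION

### 4.1 Basic Problem

For $1\le p<\infty$, define the area distortion of a curvature measure by
$$\mathcal A_p(\mu):=\min_{\alpha\in\mathbb R}\Big(\frac1{A(M)}\int_M|u_\mu-\alpha|^p\,dA\Big)^{1/p}.$$
For unit area, $\mathcal A_2^2$ is the energy used by Soliman et al. [2018]. Let $N_p(M,\varepsilon)$ be the least number of cones in a configuration $\nu$ with $\mathcal A_p(\nu)\le\varepsilon$. The lower bounds below allow arbitrary positions and arbitrary real angles.

### 4.2 Guarantees

**Theorem 4.1 (upper bound).** *For every $M$ as in Sec. 3, every $1\le p<\infty$ and every $0<\varepsilon\le1$,*
$$N_p(M,\varepsilon)\le C\Big(\frac{p(1+Q)}{\varepsilon}+\sqrt{\frac{QB}{\varepsilon}}\Big).$$
*The cones can be chosen with $|\phi_i|\le\varepsilon/p$ and total angle $\int|K|\,dA$.*

On a convex surface this gives $Cp/\varepsilon$ positive cones, however thin or elongated the surface is. This is the case in which the convex relaxation simply returns $K\,dA$ [Soliman et al. 2018, Sec. 9]. On any surface it gives $N_2\le CB/\varepsilon$.

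**Theorem 4.2 (lower bound).** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $B_0\ge8\pi$, $0\le Q_0\le B_0$, $1\le p<\infty$ and $0<\varepsilon\le\varepsilon_0$. Then some smooth embedded sphere of revolution $M$ has $Q\le Q_0$, $B\le B_0$ and*
$$N_p(M,\varepsilon)\ge c\Big(\frac{p(1+Q_0)}{\varepsilon}+\sqrt{\frac{Q_0B_0}{\varepsilon}}\Big).$$

The next theorem applies in particular to a minimizer of the relaxed problem on a closed surface.

**Theorem 4.3 (rounding).** *Let $\mu$ be a curvature measure on $M$ with total angle $\Phi$, and let $1\le p<\infty$ and $\varepsilon>0$. There is a configuration $\nu$ of at most*
$$C\Big(1+Q+\frac{p\Phi}{\varepsilon}+\sqrt{\frac{\Phi B}{\varepsilon}}\Big)$$
*cones, all in $\operatorname{supp}\mu$, with $\|\nu\|=\Phi$ and $\mathcal A_p(\nu)\le\mathcal A_p(\mu)+\varepsilon$.*

No rounding theorem can depend only on total angle, total curvature and topology.

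**Proposition 4.4.** *For every integer $n\ge1$ and all $E,\tau>0$, there is a smooth embedded sphere on which a curvature measure of total angle at most $4\pi+\tau$ has zero distortion, while every configuration of $n$ cones has $\mathcal A_1\ge E$.*

## 5 LOWER BOUNDS

### 5.1 Rippled Tubes

Let $f$ be smooth, positive, even and $2\pi$-periodic, with $f^2$ concave near $0$. For $\ell\ge1$ and an integer $m\ge1$, rotate the graph of
$$r(x)=f(x/\ell),\qquad 0\le x\le2\pi m\ell,$$
about the $x$ axis. Close each end by continuing $r^2$ as a smooth concave function until it vanishes, with second derivative bounded and equal to $-2$ beyond distance $1$ from that end. The two caps are smooth and convex. The result is an embedded sphere that contains $m$ congruent *periods*. Since $|K|\,dA\le|r''|\,dx\,d\theta$,
$$Q\le\frac{2\pi m}{\ell}\int_0^{2\pi}|f''| . \tag{3}$$

**Lemma 5.1.** *If the interior of a period $U$ contains no cone of $\nu$, then for any choice of the additive constant in $u_\nu$,*
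$$\int_U|u_\nu|\,dA\ge\min_{\alpha\in\mathbb R}\int_U|\alpha-\log r|\,dA .$$

*Proof.* Write $g=r^2(dt^2+d\theta^2)$ with $t=0$ in the middle of $U$. By Eqn. 2, $u_\nu+\log r$ is harmonic in $U$, so $\bar u_\nu=\alpha+\beta t-\log r$. Averaging over rotations and over the reflection $t\mapsto-t$ does not increase the $L^1$ norm, and it turns $u_\nu$ into $\alpha-\log r$. ∎

*Proof of Proposition 4.4.* Let $\lambda>0$ be small. Choose $f$ with $\lambda\le f\le1$, equal to $1$ for $|x|\le\lambda/2$ and equal to $\lambda$ for $\lambda\le|x|\le\pi$. Each of these two sets carries at least $1/9$ of the measure $f\,dx$ on a period. Hence
$$\int|\alpha-\log f|\,f\,dx\ge\tfrac19\log(1/\lambda)\int f\,dx\qquad\text{for every }\alpha.$$

Take $m=2n$ and let $\ell\to\infty$. The caps carry a vanishing fraction of the area, and the normalized area on a period tends to the normalization of $f\,dx\,d\theta$. At least half of the periods are free of cones. By Lemma 5.1, every configuration of $n$ cones has $\mathcal A_1\ge\frac1{20}\log(1/\lambda)$ once $\ell$ is large. This exceeds $E$ for small $\lambda$.

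On the other hand, $\mu=K\,dA$ has zero distortion. Its total angle is $4\pi+2Q$, which tends to $4\pi$ by Eqn. 3. ∎

For Theorem 4.2 we use $f=1+a\cos x$ with $0<a\le1/2$, and call the surface $M(a,\ell,m)$. Its principal curvatures and the areas of its caps can be bounded by absolute constants. Therefore
$$A(M)\asymp m\ell,\qquad B\le C_1m\ell,\qquad Q\le C_1ma/\ell . \tag{4}$$
On a fixed fraction of each period we have $\log r\ge ca$, and on another fixed fraction $\log r\le0$. Lemma 5.1 thus gives
$$\mathcal A_p(\nu)\ge\mathcal A_1(\nu)\ge c_1a\quad\text{whenever $\nu$ has at most $m/2$ cones.} \tag{5}$$

### 5.2 Curved Patches

The factor $p$ comes from a logarithmic cutoff. The test function vanishes at every cone, so the argument is unaffected by the signs and sizes of the angles.

**Lemma 5.2.** *Fix a smooth conformal metric on $\overline{\mathbb D}$ with $K>0$. There is $c_*>0$, depending only on this metric, with the following property. If $k\ge p\ge1$ and $\Delta u=K\,dA-\nu$ in $\mathbb D$, where $\nu$ is a sum of at most $k$ point masses, then $\|u\|_{L^p(\mathbb D)}\ge c_*p/k$.*

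*Proof.* Let $z_i$ be the points. Put $h=1/(8\sqrt k)$ and $\rho=he^{-p}$, and define on $\mathbb C$
$$\zeta_0(z)=\min\Big(1,\ \min_i\tfrac1p\log^+\tfrac{|z-z_i|}{\rho}\Big).$$
Let $\omega$ be the sum of the uniform measures of mass $2\pi/p$ on the circles $|z-z_i|=\rho$. Subtracting the logarithmic potential of $\omega$ from $\zeta_0$ leaves a minimum of superharmonic functions, so $\Delta\zeta_0\le\omega$. Since $\zeta_0=1$ outside a compact set, $\Delta\zeta_0$ has total mass zero. Its total variation is therefore at most $4\pi k/p$. We also have $\int|\nabla\zeta_0|\le2\pi kh/p$.

Mollify $\zeta_0$ at scale $\rho/2$. Multiply the result by a fixed nonnegative cutoff that is compactly supported in $\mathbb D$ and equals $1$ on $\mathbb D_{1/2}$. This gives a smooth function $\psi\ge0$ that vanishes at each $z_i$. It equals $1$ on $\mathbb D_{1/2}$ outside a set of area at most $k\pi(2h)^2=\pi/16$. Since $k\ge p$,
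$$\|\Delta\psi\|_1\le Ck/p,\qquad\|\Delta\psi\|_\infty\le C\rho^{-2}\le Cke^{2p}.$$
For the conjugate exponent $p'$, interpolation gives $\|\Delta\psi\|_{p'}\le C(k/p)(pe^{2p})^{1/p}\le Ck/p$. Hence
$$\int\psi K\,dA=\int u\,\Delta\psi\le\frac{Ck}{p}\|u\|_p .$$
The left side is bounded below by a positive constant that depends only on the metric. ∎

### 5.3 Proof of Theorem 4.2

It suffices to attain the larger of the two terms.

*The first term.* Let $m=\lfloor Q_0/C_1\rfloor$. If $m\ge1$, take $M=M(\frac12,1,m)$, which is admissible by Eqn. 4 because $Q_0\le B_0$. Otherwise take the unit sphere and reset $m=1$. In both cases $m\asymp1+Q_0$ and $A(M)\le Cm$. Moreover $M$ contains $m$ disjoint isometric copies of one fixed positively curved disk.

Given $n$ cones, at least half of these disks contain at most $2n/m$ of them. Lemma 5.2 with $k=\max(p,2n/m)$ gives
$$\mathcal A_p\ge c\min\big(1,\ pm/(2n)\big).$$
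If $\varepsilon_0<c$, then $\mathcal A_p\le\varepsilon$ forces $n\ge cpm/(2\varepsilon)$.

*The second term.* We may assume that $R:=\sqrt{Q_0B_0/\varepsilon}\ge(1+Q_0)/\varepsilon$. Set
$$a=2\varepsilon/c_1,\qquad\ell=\varepsilon R/Q_0\ge1,\qquad m=\lfloor c_2R\rfloor .$$
Then $m\ell\le c_2B_0$ and $ma/\ell\le2c_2Q_0/c_1$. For a small absolute constant $c_2$, Eqn. 4 shows that $M(a,\ell,m)$ is admissible. For small $\varepsilon_0$ we have $a\le1/2$, and also $m\ge c_2R/2$ because $R\ge1/\varepsilon_0$. By Eqn. 5, $N_p>m/2$. ∎

## 6 ROUNDING

From now on, $M$ is scaled to have unit area.

### 6.1 Matching Conditions

Let $\mu$ be a finite signed measure. Choose finitely many bounded Borel functions, including the constant $1$, and apply (R) separately to $\mu^+$ and $\mu^-$ on disjoint carriers. This produces an atomic measure $\nu=\nu^+-\nu^-$ in $\operatorname{supp}\mu$, with $\nu(M)=\mu(M)$ and $\|\nu\|=\|\mu\|$. Let $G$ be the Green's function of $\Delta$ on $M$, and put
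$$\sigma=\mu-\nu,\qquad v(x)=\int G(x,y)\,d\sigma(y),\qquad\text{so that }\Delta v=\sigma .$$
For curvature measures, $v=u_\nu-u_\mu$ up to a constant.

We use two kinds of *conditions*. Each adds one function to the list, and hence at most two cones.

- A *mass condition* on a Borel set $U$ requires $\nu^\pm(U)=\mu^\pm(U)$. It implies $|\sigma|(U)\le2|\mu|(U)$.
- A *potential condition* requires $\int v\,d\omega=0$, where $\omega$ has bounded density on a coordinate disk or on finitely many circles. It is obtained by matching the bounded function $y\mapsto\int G(x,y)\,d\omega(x)$.

Any finite list of conditions that is chosen before $\nu$ can be satisfied. The task is therefore to find a short list that forces $v$ to be small.

### 6.2 Reduction to Tubes

The following proposition is intrinsic and is proved in App. B. It controls everything except the circular means of $v$ along tubes.

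**Proposition 6.1.** *Let $\delta>0$, suppose that every atom of $|\mu|$ has mass less than $\delta$, and set $n_0=1+Q+\|\mu\|/\delta$. There are at most $Cn_0$ disjoint closed tubes, with union $\mathcal T$, and a list of at most $Cn_0$ conditions with the following property. Every $\nu$ that satisfies the conditions has atoms of size at most $\delta$, and*
$$\|v-\bar v\,\mathbf 1_{\mathcal T}\|_{L^p(M)}\le Cp\delta\qquad\text{for all }p\ge1 .$$

Bending energy enters only through the next lemma.

**Lemma 6.2.** *Disjoint tubes have total length at most $B/4$.*

*Proof.* Let $k_n$ be the normal curvature of a circle in a tube. By (F), $\int|k_n|e^w\,d\theta\ge2\pi-1$. By Cauchy–Schwarz,
$$\int(\kappa_1^2+\kappa_2^2)e^{2w}d\theta\ge\frac{(2\pi-1)^2}{2\pi}>4 .$$
Integrate in $t$. ∎

### 6.3 Cutting the Tubes

**Lemma 6.3.** *Suppose that $J$ disjoint tubes carry $|\mu|$-mass at most $\Phi'$. Then $C\big(J+\sqrt{\Phi'B/\varepsilon}\big)$ conditions force $|\bar v|\le\varepsilon$ on all of them.*

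*Proof.* For a tube of length $L_j$ and mass $m_j$, put $k_j=1+\lfloor\sqrt{L_jm_j/\varepsilon}\rfloor$. Cut it into at most $2k_j$ open pieces, each of length at most $L_j/k_j$ and mass at most $m_j/k_j$. Impose a mass condition on each piece, and impose $\bar v=0$ at both of its ends.

On a piece, $\bar v'$ has mean zero and variation at most $m_j/(\pi k_j)$. Hence $|\bar v|\le L_jm_j/k_j^2\le\varepsilon$. Finally, $\sum_j\sqrt{L_jm_j}\le\sqrt{B\Phi'}$ by Cauchy–Schwarz and Lemma 6.2. ∎

*Proof of Theorem 4.3.* Let $\delta=\varepsilon/p$. Keep as cones all atoms of $\mu$ of size at least $\delta$, of which there are at most $\Phi/\delta$. Round the rest of $\mu$ using the conditions of Proposition 6.1 and Lemma 6.3. Then $\|v\|_p\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the theorem. ∎

Taking $\mu=K\,dA$ in this proof and using Eqn. 1 gives Theorem 4.1 when $Q\ge1$.

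### 6.4 Nearly Convex Surfaces

It remains to prove Theorem 4.1 when $Q<1$. Here the term $\sqrt{B/\varepsilon}$ must be improved to $\sqrt{QB/\varepsilon}$. Take $\mu=K\,dA$ and $\delta=\varepsilon/p$, so that $n_0\le Cp/\varepsilon$, and impose the conditions of Proposition 6.1. We add further conditions that force $\|\bar v\|_{L^p(\mathcal T)}\le C\varepsilon$.

*Ordering the tubes.* Since $\int K\,dA\ge4\pi-Q>0$, the surface is a sphere, and $\int K^+dA=4\pi+Q$. A disk bounded by a tube circle has total curvature at least $2\pi-1$. There cannot be three disjoint such disks, because $6\pi-3>4\pi+1$. The tubes therefore form a single chain.

Lay their $t$ intervals end to end, so that the circles bound an increasing family of disks $D_t$. Define
$$s(t):=1-\frac1{2\pi}\int_{D_t}K\,dA .$$
The *left part* of the chain is its maximal initial portion on which $s>Q$. The *right part* is its maximal final portion on which $s<-Q$. The rest is the *middle part*. Any of the three may be empty.

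*The middle part.* Its first circle has $s\le Q$ and its last circle has $s\ge-Q$. The region between them has $\int K\,dA\le4\pi Q$, and hence $\int|K|\,dA\le(4\pi+2)Q$. Lemma 6.3 gives $|\bar v|\le\varepsilon$ there, using $C(n_0+\sqrt{QB/\varepsilon})$ conditions.

*Area of the left part.* The right part is symmetric, so we treat only the left. Write its closure as $[0,t_*]$, and put $\Psi(t)=\int_t^{t_*}s$. On this interval,
$$2\pi-\int_{D_t}K^+dA\ge2\pi s-Q\ge\pi s\ge0 . \tag{6}$$
Within a tube, Cauchy–Schwarz and (H) give
$$\frac d{dt}A(D_t)=\int e^{2w}d\theta\ge\frac{\operatorname{length}(\partial D_t)^2}{2\pi}\ge s(t)A(D_t).$$
The area also increases from one tube to the next, so $A(D_t)\le e^{-\Psi(t)}$. Consequently
$$\int_{\text{left part}}e^{\Psi/2}\,dA\le\int_0^1A^{-1/2}\,dA=2 . \tag{7}$$

*Monotonicity.* Impose $\bar v=0$ at $t_*$ and at the ends of all tubes, so that $\bar v$ is continuous on $[0,t_*]$. Impose also a mass condition on $D_{t_*}$. By Eqn. 6, $\nu(D_t)\le\nu^+(D_{t_*})\le2\pi$. For almost every $t$ we have $2\pi\bar v'=\sigma(D_t)$, and therefore
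$$(\Psi-\bar v)'=-1+\nu(D_t)/2\pi\le0 .$$
Thus both $\Psi$ and $F:=\Psi-\bar v$ are nonincreasing.

*Cuts.* Let $n=\lceil p/\varepsilon\rceil$ and $y(t)=e^{-\Psi(t)/2p}$. The function $y$ increases to $1$. We force the bound
$$|\bar v|\le\frac{6p}{ny}\quad\text{on }[0,t_*]. \tag{8}$$

Impose $\bar v=0$ wherever $y\in\{1/n,2/n,\dots,1\}$. A point with $j/n\le y\le(j+1)/n$ and $j\ge1$ lies between two zeros of $\bar v$ in the same range of $y$. One of these zeros may be $t=0$. By monotonicity, $|\Psi-F|\le2p\log(1+1/j)\le4p/(ny)$ at that point.

If $y(0)<1/n$, one more condition handles the remaining interval. Let $t_0>\dots>t_I$ be all the points with $y(t_i)=2^{-i}/n$, and set $t_{I+1}=0$. Impose
$$\sum_{i=1}^I2^{-i}\bar v(t_i)=0 .$$
Write $\Psi_0=\Psi(t_0)=F(t_0)$. Then
$$\sum_{i=1}^I2^{-i}\big(F(t_i)-\Psi_0\big)=\sum_{i=1}^I2^{-i}\,(2p\log 2)\,i\le3p .$$
All terms on the left are nonnegative, so $F(t_i)\le\Psi_0+3p\,2^i$ for $1\le i\le I$. The same holds for $i=I+1$, because $F(0)=\Psi(0)$. On $[t_i,t_{i-1}]$, both $F$ and $\Psi$ therefore lie in $[\Psi_0,\Psi_0+3p\,2^i]$, while $y\le2^{1-i}/n$. This proves Eqn. 8.

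Eqns. 7 and 8 give $\int_{\text{left part}}|\bar v|^p\,dA\le2(6\varepsilon)^p$, at the cost of $Cp/\varepsilon$ conditions. Altogether $\|v\|_p\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof of Theorem 4.1. ∎

## 7 LIMITATIONS AND FUTURE WORK

Our constants are not optimized, and the bounds describe the worst case, so a particular surface may need far fewer cones. The matching conditions are linear in $\nu^\pm$, which suggests rounding by linear programming, but we have not analyzed a discrete algorithm.

We treat only smooth closed surfaces. Boundaries would require a further local estimate. Polyhedral surfaces have infinite bending energy, and the total length of tubes is a natural replacement for $B$ there. Our upper bounds use small, unconstrained angles, so they do not apply to seamless parameterizations with angles in $\frac\pi2\mathbb Z$. The lower bounds do apply to them.

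## REFERENCES

C. Bayer and J. Teichmann. 2006. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134.

M. Sh. Birman and M. Z. Solomyak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

C. J. Bishop. 2010. Conformal mapping in linear time. *Discrete Comput. Geom.* 44.

H. Brezis and F. Merle. 1991. Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. *Comm. Partial Differential Equations* 16.

P. Buser. 1992. *Geometry and Spectra of Compact Riemann Surfaces.* Birkhäuser.

R. M. Dudley. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.

Q. Fang, W. Ouyang, M. Li, L. Liu, and X.-M. Fu. 2021. Computing sparse cones with bounded distortion for conformal parameterizations. *ACM Trans. Graph.* 40, 6.

W. Fenchel. 1929. Über Krümmung und Windung geschlossener Raumkurven. *Math. Ann.* 101.

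A. Huber. 1954. On the isoperimetric inequality on surfaces of variable Gaussian curvature. *Ann. of Math.* 60.

C. Hummel. 1997. *Gromov's Compactness Theorem for Pseudo-holomorphic Curves.* Birkhäuser.

L. Kharevych, B. Springborn, and P. Schröder. 2006. Discrete conformal mappings via circle patterns. *ACM Trans. Graph.* 25, 2.

E. Kuwert and R. Schätzle. 2012. Closed surfaces with bounds on their Willmore energy. *Ann. Sc. Norm. Super. Pisa Cl. Sci.* 11.

P. Laurain and T. Rivière. 2018. Energy quantization of Willmore surfaces at the boundary of the moduli space. *Duke Math. J.* 167.

M. Li, Q. Fang, W. Ouyang, L. Liu, and X.-M. Fu. 2022. Computing sparse integer-constrained cones for conformal parameterizations. *ACM Trans. Graph.* 41, 4.

Yu. Lyubarskii and E. Malinnikova. 2001. On approximation of subharmonic functions. *J. Anal. Math.* 83.

S. Müller and V. Šverák. 1995. On surfaces of finite total curvature. *J. Differential Geom.* 42.

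A. Myles and D. Zorin. 2013. Controlled-distortion constrained global parametrization. *ACM Trans. Graph.* 32, 4.

H. Richter. 1957. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3.

G. Rote. 1992. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing* 48.

Y. Soliman, D. Slepčev, and K. Crane. 2018. Optimal cone singularities for conformal flattening. *ACM Trans. Graph.* 37, 4, Article 105.

R. S. Yulmukhametov. 1985. Approximation of subharmonic functions. *Anal. Math.* 11.

## A DECOMPOSITION (DETAILS)

This appendix adapts the thick–thin decomposition to a measure.

**Lemma A.1.** *Let $\kappa$ be a finite positive measure on $M$ whose atoms have mass less than $1$, and let $n_1=1+\gamma+\kappa(M)$. There are a conformal metric $\hat g$ on $M$ and at most $Cn_1$ disjoint cylinders of finite length such that:*

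*(a) every $x\in M$ has an injective conformal chart $f_x:\mathbb D\to M$ with $f_x(0)=x$, $f_x^*\hat g\asymp|dz|^2$ and $\kappa(f_x(\mathbb D))\le1$;*

*(b) $\hat g\asymp dt^2+d\theta^2$ on each cylinder;*

*(c) the complement of the cylinders has $\hat g$-area at most $Cn_1$.*

The metric $\hat g$ need not be smooth. It is used only to measure lengths and areas.

*Proof. Choosing punctures.* Let $M'=M$ if $\gamma\ge1$, and let $M'$ be $M$ minus one point otherwise. Give $M'$ a complete conformal metric of curvature $0$ or $-1$, with distance $d$.

If $\kappa(M')\le1$, we select no balls. Otherwise let $r(x)$ be the least radius for which the closed ball about $x$ has mass at least $1$. This function is positive and $1$-Lipschitz, and it tends to infinity at infinity. Its infimum is therefore positive. Among the closed balls $B(x,r(x))$ that are disjoint from all earlier choices, repeatedly select one whose radius is at most twice the infimum of the available radii. The process stops after at most $\kappa(M)$ steps.

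Let $P$ consist of the selected centers, the removed point if there is one, and three more points. For any $x$, the first selected ball that meets $B(x,r(x))$ has radius at most $2r(x)$. Hence $d(x,P)\le3r(x)$.

*Small mass.* Put $X=M\setminus P$. We claim that every injective holomorphic map $f:\mathbb D\to X$ satisfies
$$\kappa\big(f(\mathbb D_{1/100})\big)\le1 . \tag{A.1}$$
This is clear if $\kappa(M')\le1$. Otherwise lift $f$ to a map $\tilde f$ into the universal cover $\mathbb C$ or $\mathbb D$ of $M'$, with $\tilde f(0)=0$. Put $x=f(0)$ and $q=|\tilde f'(0)|$. In the hyperbolic case, $q\le1$ by the Schwarz lemma.

Koebe's one-quarter theorem gives $d(x,P)\ge q/4$, so $r(x)\ge q/12$. Koebe's growth theorem gives $\tilde f(\mathbb D_{1/100})\subset\mathbb D_{q/50}$. Thus $f(\mathbb D_{1/100})$ lies within distance $q/20<r(x)$ of $x$, which proves Eqn. A.1.

*The metric.* Let $g_X$ be the complete hyperbolic metric of $X$. Its area is at most $Cn_1$ by Gauss–Bonnet. Set $\hat g=\iota^{-2}g_X$, and take the cylinders from (C). Then (b) and (c) hold.

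For (a), map $\mathbb D$ conformally onto the hyperbolic ball of radius $\iota(x)$ about $x$, sending $0$ to $x$. Restrict this map to $\mathbb D_{1/100}$ and rescale. The comparison of metrics holds because $\iota$ is $1$-Lipschitz. The mass bound is Eqn. A.1.

*Capping the cusps.* In each half-infinite cylinder, choose $b$ so large that $\{t>b-2\}$, together with the puncture, has mass at most $1$. End the cylinder at $t=b$, and multiply $\hat g$ by $e^{-2(t-b)}$ for $t>b$. In the coordinate $z=e^{b-t-i\theta}$, we now have $\hat g\asymp|dz|^2$ on $|z|<e^2$. Each cap thus has bounded area, and translates of $\mathbb D$ give charts at all points with $|z|\le e$. At all other points the earlier charts remain valid. ∎

We use the following consequences of (a) without comment. A $\hat g$-ball of radius $\rho\le1$ has area $\asymp\rho^2$. A ball of bounded radius is covered by boundedly many charts, as one sees by chaining small balls along paths. Such a ball therefore contains at most $C\rho^{-2}$ points of any $\rho$-separated set.

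## B REDUCTION TO TUBES (DETAILS)

We prove Proposition 6.1. Apply Lemma A.1 to
$$\kappa=|\mu|/\delta+|K|\,dA/\eta ,$$
where $\eta\le1$ is an absolute constant determined in App. B.4 by Harnack's inequality alone. By Eqn. 1, $n_1\le Cn_0$.

On a cylinder we use the fundamental solution
$$\Gamma(t,\theta)=\frac{|t|}{4\pi}+\Gamma_0(t,\theta),\qquad\Gamma_0=\frac1{2\pi}\log\big|1-e^{-|t|+i\theta}\big| .$$
The function $\Gamma_0$ has mean zero on each circle. The integral of $|\nabla\Gamma|$ over any band of length $1$ is at most $C$. For $t\ne0$, we have $\int|\Gamma_t|\,d\theta=1/2$.

### B.1 Cells and Necks

Cut the cylinders greedily along circles into open *necks* of $\kappa$-mass at most $1$. There are at most $Cn_0$ necks.

Let $\rho<1/2$ and $\Lambda>2$ be constants to be fixed in App. B.2. Until then, $C$ does not depend on them. If a neck $a<t<b$ has length greater than $2\Lambda+1$, its *core* is $a+\Lambda<t<b-\Lambda$. Let $Y$ be the complement of all the cores. The unit neighborhood of $Y$ has $\hat g$-area at most $C\Lambda n_0$.

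Choose a maximal $c\rho$-separated set $\{x_i\}\subset Y$, and write $f_i=f_{x_i}$. For small $c$, the sets $f_i(\mathbb D_\rho)$ cover $Y$. There are at most $C\Lambda\rho^{-2}n_0$ of them. We impose:

1. a mass condition on each neck and on each $f_i(\mathbb D)$;
2. $\bar v=0$ on both boundary circles of each neck;
3. $\int_{\mathbb D_{1/2}}(v\circ f_i)\,\psi=0$ for $\psi=1,\operatorname{Re}z,\operatorname{Im}z$ and for each $i$.

The sets in the first item cover $M$, and each has $|\nu|$-mass at most $\delta$. Hence all atoms of $\nu$ have size at most $\delta$. On a neck, $\bar v'$ has mean zero and variation at most $\delta/\pi$, so
$$|\bar v'|\le\delta,\qquad|\bar v(t)|\le\delta\min(t-a,\,b-t). \tag{B.1}$$

### B.2 Gradient Estimate

Define
$$D:=\sup_{x\in M}\int_{\mathbb D}|\nabla(v\circ f_x)| .$$
This is finite because $v\in W^{1,1}(M)$. In both chart and cylinder coordinates, integrals of $|\nabla v|$ are comparable to the same integrals taken with respect to $\hat g$. We show that $D\le C\delta$.

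*In a cell.* Write $v\circ f_i=V+h$, where $V$ is the logarithmic potential of $\sigma$ restricted to the chart, and $h$ is harmonic. Then $\|V\|_{W^{1,1}(\mathbb D)}\le C\delta$. The third condition and the mean value property give $|\nabla h(0)|\le C\delta$. Interior estimates give $|\nabla^2h|\le C(D+\delta)$ on $\mathbb D_{1/2}$. Hence
$$\int_{\mathbb D_\rho}|\nabla(v\circ f_i)|\le C\delta+C\rho^3D . \tag{B.2}$$

*In a core.* Write $v=\Gamma*(\sigma|_{\text{neck}})+h$, with $h$ harmonic on the neck. The gradient of the first term has integral at most $C\delta$ over each band of length at most $2$. Each such band is covered by boundedly many charts. Interior estimates therefore give $|\nabla h|\le C(D+\delta)$ on the circles $t=a+1$ and $t=b-1$.

By Eqn. B.1, $|\bar h'|\le C\delta$. The other Fourier modes of $h$ decay exponentially away from these two circles. Thus every band $Z$ of length at most $2$ in the core satisfies
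$$\int_Z|\nabla v|\le C\delta+Ce^{-\Lambda}D . \tag{B.3}$$

*Absorption.* Divide the cores into bands with lengths between $1$ and $2$. Any chart $f_x(\mathbb D)$ meets at most $C$ of these bands and at most $C\rho^{-2}$ of the sets $f_i(\mathbb D_\rho)$. Summing Eqns. B.2 and B.3 gives
$$D\le C\rho^{-2}\delta+C(\rho+e^{-\Lambda})D .$$
Fix $\rho$ small and $\Lambda$ large, so that the last coefficient is at most $1/2$. Enlarge $\Lambda$ if necessary, so that every chart centered in a core lies in its neck. Both choices are absolute. We conclude that $D\le C\delta$, and that there are at most $Cn_0$ conditions.

### B.3 Integration Against Surface Area

Consider a chart $f_x$ with $|\sigma|(f_x(\mathbb D))\le2\delta$, and let $c_x$ be the mean of $v\circ f_x$ on $\mathbb D_{1/2}$. Split $v\circ f_x=V+h$ as above. The logarithmic kernel has $L^{2p}$ norm at most $Cp$ on $\mathbb D_2$, so $\|V\|_{L^{2p}(\mathbb D)}\le Cp\delta$. Since $D\le C\delta$, the oscillation of $h$ on $\mathbb D_{1/2}$ is at most $C\delta$. Therefore
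$$\|v\circ f_x-c_x\|_{L^{2p}(\mathbb D_{1/2})}\le Cp\delta . \tag{B.4}$$

Next write $f_x^*g=e^{2w}|dz|^2$ and $w=W+H$. Here $W$ is the logarithmic potential of $-K\,dA$ restricted to the chart, and $H$ is harmonic. This measure has total variation at most $1$, so Jensen's inequality gives
$$\int_{\mathbb D}e^{4|W|}\le\sup_{\zeta\in\mathbb D}\int_{\mathbb D}e^{\frac2\pi|\log|z-\zeta||}\le C .$$
For $z\in\mathbb D_{1/2}$, the value $2H(z)$ is the mean of $2w-2W$ on the disk of radius $1/2$ about $z$. Applying Jensen's inequality again gives $e^{2H(z)}\le CA(f_x(\mathbb D))$. Hence $\|e^{2w}\|_{L^2(\mathbb D_{1/2})}\le CA(f_x(\mathbb D))$. Together with Eqn. B.4 and Cauchy–Schwarz, this yields
$$\int_{f_x(\mathbb D_{1/2})}|v-c_x|^p\,dA\le(Cp\delta)^pA\big(f_x(\mathbb D)\big). \tag{B.5}$$

For $x=x_i$ we have $c_x=0$. If $x$ lies in a core, its chart lies in a band of bounded length inside the neck. The Poincaré inequality on that band, the bound $D\le C\delta$, and Eqn. B.1 then give $|c_x-\bar v|\le C\delta$ throughout the chart.

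Sum Eqn. B.5 over the $x_i$ and over a maximal $c$-separated set in the cores. The half-size charts cover $M$, and the full charts have bounded overlap. Since $A(M)=1$,
$$\int_Y|v|^p\,dA+\int_{\text{cores}}|v-\bar v|^p\,dA\le(Cp\delta)^p . \tag{B.6}$$

### B.4 Locating the Tubes

It remains to find one tube in each core, outside which $\bar v$ contributes little.

On a neck $U=\{a<t<b\}$ that has a core, write $g=e^{2w}(dt^2+d\theta^2)$ and $w=W+H$. Now $W=-\Gamma*(K\,dA|_U)$, and $H$ is harmonic. Since $\int_U|K|\,dA\le\eta\le1$, the properties of $\Gamma$ and Jensen's inequality give, on every circle,
$$|\overline W'|\le\frac\eta{4\pi},\qquad\int|W_t|\,d\theta\le\frac12,\qquad\int e^{2|W-\overline W|}d\theta\le C .$$
The function $S(t)=\max_\theta H(t,\theta)$ is convex by the three-circles theorem. For $a+1\le t\le b-1$, we have
$$\int e^{2w(t,\theta)}d\theta\le Ce^{2S(t)+2\overline W(t)},\qquad e^{2S(t)+2\overline W(t)}\le CA(U). \tag{B.7}$$
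The second inequality follows as in App. B.3, by averaging over a unit disk centered at a point where $H=S(t)$.

By convexity, $[a+1,b-1]$ splits into three consecutive intervals, possibly degenerate, on which $S'\le-\eta$, $|S'|\le\eta$ and $S'\ge\eta$ almost everywhere. Remove length $1$ from each end of the middle interval, and intersect what remains with the closed core. Call the resulting cylinder $T_U$, and discard it if it is empty or has length zero.

*The cylinder $T_U$ is a tube.* Fix one of its circles, at height $t$. The harmonic function $S(t)+\eta-H$ is nonnegative on the band $(t-1,t+1)$, and it equals $\eta$ at some point of the circle. Harnack's inequality and the gradient estimate give $|\nabla H|\le C_2\eta$ on the whole circle, where $C_2\ge1$ is absolute. We choose $\eta=1/(4\pi C_2)$. Then
$$\int|k_g|\,ds=\int|w_t|\,d\theta\le\tfrac12+\tfrac12=1 .$$

*Area decays outside $T_U$.* The function $2S+2\overline W$ has derivative at most $-\eta$ on the first interval and at least $\eta$ on the third. It changes by at most $C$ on the portions removed from the middle interval. Apply the second part of Eqn. B.7 at $t=a+1$ and at $t=b-1$, and then the first part at $t$. For every circle in the core outside $T_U$, we obtain
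$$\int e^{2w}d\theta\le CA(U)\,e^{-\eta\min(t-a,\,b-t)} .$$
By Eqn. B.1,
$$\int_{\text{core}\setminus T_U}|\bar v|^p\,dA\le CA(U)\,\delta^p\int_0^\infty\xi^pe^{-\eta\xi}\,d\xi\le(Cp\delta)^pA(U).$$

The necks are disjoint, so their areas sum to at most $1$. Adding these estimates to Eqn. B.6 proves Proposition 6.1, with $\mathcal T=\bigcup_UT_U$. ∎
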